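# Sharp Growth of the Fortet–Mourier Order for Two Stage Second-order Conic Stochastic Programs with Random Recourse and Polyhedral Support

Claude

*Autonomous unpublished manuscript*

#### Abstract

We ask which order of the Fortet–Mourier metric makes the optimal value of a two stage second-order conic program Lipschitz continuous in the probability distribution. The random data range over a polyhedron of dimension $k$. We assume that the first stage set is compact, that at every point of the polyhedron the second stage problem is strictly feasible and has a nonempty compact solution set, and that the dual solutions are uniformly bounded. The second stage has $m$ variables, $r$ nonlinear conic constraints and any number of linear constraints. For fixed $k\ge3$ and $r\ge1$, we prove that the order needed in the worst case is $\Theta(m^{k+r-1})$. For linear recourse it is $\Theta(m^k)$, while for fixed recourse the order $2^r+2$ always suffices. In particular, the third-order Lipschitz estimate stated by Duan, Xu, Guo and Zhang can fail on unbounded supports. Under our assumptions it survives as a Hölder estimate, whose best exponent is $\Theta(m^{-(k+r-1)})$.

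Key words: second-order conic optimization, random recourse, Fortet–Mourier metric, quantitative stability, lower bound.

2020 MSC: 90C15, 90C31, 14P10.

## 1 Introduction

A two stage stochastic program with second-order conic recourse has the form

$$
v(P):=\min\Big\{\int_\Xi f_0(x,\xi)\,P(d\xi):\ x\in X\Big\},\qquad f_0(x,\xi):=d^Tx+\theta(x,\xi),\tag{1.1}
$$

where $X\subset\mathbb R^n$, $P$ is a Borel probability measure on $\Xi$, and

$$
\theta(x,\xi):=\min_{y\in\mathbb R^m}\big\{c^Ty:\ a_i^Ty+q_i^Tx-b_i\ge |B^iy|,\ \ i=1,\dots,l\big\}.\tag{1.2}
$$

Here $|\cdot|$ is the Euclidean norm, $B^i\in\mathbb R^{J\times m}$, and $\xi$ collects $c$ and all $a_i,q_i,B^i,b_i$. The recourse is *fixed* if the $a_i$ and $B^i$ are deterministic. The solution set of (1.1) is denoted by $S(P)$.

Stability estimates for (1.1) usually read $|v(P)-v(Q)|\le L\zeta_p(P,Q)$, where $\zeta_p$ is the Fortet–Mourier metric of order $p$. The order says how accurately the tails of $P$ must be approximated. Rachev and Römisch [17] showed that $p=2$ suffices for linear programs with fixed recourse. Römisch and Wets [18] treated random recourse under a Lipschitz-type hypothesis on the dual feasible sets. Fully random linear recourse was studied further in [7, 8], and transport costs adapted to the problem were used in [16].

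For the conic model (1.2), Duan, Xu, Guo and Zhang [5, Theorem 3.3] stated that $p=3$ suffices, whatever the size of the problem. They assume a convex support, the Slater condition, compact second stage solution sets and uniformly bounded dual solutions. Their constant comes from covering a ball of radius at least $1/\zeta_3(P,Q)$, so it depends on $Q$. This leaves open which order these assumptions yield.

In this paper, we determine the growth of that order for polyhedral supports, with the assumptions imposed at every point of $\Xi$. Call a constraint of (1.2) *curved* if $B^i$ does not vanish identically on $\Xi$. Let $p^*(m,k,r)$ be the infimum of the orders valid for all such problems with at most $m$ second stage variables, $\dim\Xi\le k$ and at most $r$ curved constraints. For $k\ge3$, $r\ge1$ and $m\ge4(r^2+k+5)$ we prove

$$
\Big(\Big\lfloor\frac{m}{r^2+k+5}\Big\rfloor-1\Big)^{k+r-1}+1\ \le\ p^*(m,k,r)\ \le\ 4\big(12(m+k)\big)^{k+r-1}+3.\tag{1.3}
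$$

So every further random factor and every further cone multiplies the required order by about $m$. The lower bound holds with a bounded recourse function, deterministic curved constraints and a distribution having all moments. We obtain the same growth for the estimate of solution sets in [5], and the reciprocal growth for the best Hölder exponent in $\zeta_3$. We know of no earlier matching bounds, even for linear recourse.

The order is governed by the size of second stage solutions. The classical source of large solutions in conic programming is Khachiyan's repeated squaring, which gains a factor two in the exponent per cone; see [15], and see [2] for upper bounds. The error bounds of Luo and Sturm [12] and Lourenço [11] imply that fixed recourse permits no larger gain. Our main construction, Lemma 4.1, shows how random recourse raises the gain per cone to a multiple of $m$.

Two ingredients are borrowed. Chains of the form $s_{j+1}=s_j^N$ are the standard example for effective Łojasiewicz inequalities [9]. The upper bound uses the idea that systems with few quadratic constraints have algebraic degree polynomial in the number of variables [1, 6, 14]. General error bounds for polynomial systems, such as those in [10], depend exponentially on the number of variables.

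Section 2 collects definitions and cited results. Section 3 proves the upper bounds, and Section 4 constructs the matching examples. Section 5 concludes.

## 2 Preliminary

We fix a norm $\|\cdot\|$ on the data space and write $\langle\xi\rangle:=\max\{1,\|\xi\|\}$. The letter $C$ denotes positive constants that may depend on the problem and may change from line to line.

**Definition 2.1.** For $p\ge1$, let $\mathcal P_p(\Xi)$ be the set of probability measures on $\Xi$ with finite $p$-th moment. Let $\mathcal F_p(\Xi)$ be the set of functions satisfying

$$
|f(\xi)-f(\xi')|\le\max\{\langle\xi\rangle,\langle\xi'\rangle\}^{p-1}\|\xi-\xi'\|\qquad(\xi,\xi'\in\Xi).
$$

The Fortet–Mourier metric on $\mathcal P_p(\Xi)$ is $\zeta_p(P,Q):=\sup_{f\in\mathcal F_p(\Xi)}|\int f\,d(P-Q)|$.

**Definition 2.2.** Problem (1.1) is *stable of order $p$* if for every $P\in\mathcal P_p(\Xi)$ there is $L$ such that

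$$
|v(P)-v(Q)|\le L\zeta_p(P,Q)\tag{2.1}
$$

for all $Q$ in some $\zeta_p$-neighborhood of $P$. It is *Hölder stable with exponent $a$* if the same holds for $p=3$ with right-hand side $L\zeta_3(P,Q)^a$.

The corresponding estimate for solution sets [5, 17, 18] is

$$
\emptyset\ne S(Q)\subset S(P)+\Psi_P\big(L\zeta_p(P,Q)\big)\mathbb B,\tag{2.2}
$$

where $\mathbb B$ is the closed unit ball, $\Psi_P(\eta):=\eta+\sup\{\tau\ge0:\psi_P(\tau)\le2\eta\}$, and

$$
\psi_P(\tau):=\inf\{\mathbb E_P[f_0(x,\xi)]-v(P):\ x\in X,\ \operatorname{dist}(x,S(P))\ge\tau\}.
$$

We use the following known results.

**Lemma 2.1** ([3]).

(a) The critical values of a polynomial map $\mathbb R^a\to\mathbb R^b$ lie in the zero set of a nonzero polynomial. If $a<b$, so does the whole image.

(b) A semialgebraic set-valued map with nonempty values has a semialgebraic selection.

(c) The germs at $0^+$ of semialgebraic functions of $\varepsilon$ form a field that is algebraic over $\mathbb R(\varepsilon)$. Each nonzero germ is asymptotic to a nonzero multiple of a rational power of $\varepsilon$.

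**Lemma 2.2** (Bihomogeneous Bézout bound [13]). Consider $n'$ polynomial equations in $n'$ unknowns over an algebraically closed field of characteristic zero. Split the unknowns into groups of sizes $w$ and $n'-w$. Suppose that the $i$-th equation has degrees at most $e_i$ and $e_i'$ in these groups. Then the number of solutions with nonsingular Jacobian is at most the coefficient of $\alpha^w\beta^{n'-w}$ in $\prod_i(e_i\alpha+e_i'\beta)$.

The reference states this over $\mathbb C$, and the Lefschetz principle gives the general case.

**Lemma 2.3** ([11, 12]). Let $\mathcal K$ be the product of $r$ second-order cones and a nonnegative orthant, and let $\mathcal V$ be a linear subspace. On every bounded subset of $\mathcal V$,

$$
\operatorname{dist}(z,\mathcal K\cap\mathcal V)\le C\operatorname{dist}(z,\mathcal K)^{2^{-r}}.
$$

Lemma 2.3 is needed only for the comparison with fixed recourse.

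## 3 Quantitative stability on polyhedral supports

Let $\mathcal Q_{J+1}:=\{(z,t)\in\mathbb R^J\times\mathbb R:t\ge|z|\}$. For $\lambda=(\lambda^1,\dots,\lambda^l)\in\mathcal Q_{J+1}^l$, the Lagrangian of (1.2) is

$$
\mathcal L(x,y,\lambda;\xi):=c^Ty-\sum_{i=1}^l(\lambda^i)^T\big(B^iy,\ a_i^Ty+q_i^Tx-b_i\big).
$$

It is linear in $\xi$. The dual problem is

$$
\max\Big\{\sum_{i}\lambda^i_{J+1}(b_i-q_i^Tx):\ \sum_i\big[(B^i)^T,a_i\big]\lambda^i=c,\ \ \lambda\in\mathcal Q_{J+1}^l\Big\}.\tag{3.1}
$$

**Assumption 3.1.** $X$ is nonempty, compact and convex.

**Assumption 3.2.** For all $(x,\xi)\in X\times\Xi$, problem (1.2) is strictly feasible and its solution set is nonempty and compact.

**Assumption 3.3.** The solutions of (3.1) are bounded uniformly over $X\times\Xi$.

Under Assumption 3.2, problem (3.1) is solvable with value $\theta(x,\xi)$. The conditions are required in [5] only on a countable dense subset of $\Xi$, so ours imply those of [5].

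We denote by $\mathcal M(m,k,r)$ the class of problems that satisfy Assumptions 3.1–3.3, have at most $m$ second stage variables and at most $r$ curved constraints, and whose set $\Xi$ is a polyhedron of dimension at most $k$. The numbers $n$, $l$ and $J$ are unrestricted. Throughout this section $r\ge1$ and

$$
D:=2\big(12(m+k)\big)^{k+r-1}.
$$

We begin with a Łojasiewicz inequality at infinity.

**Lemma 3.1.** Let $f_1,\dots,f_M$ be polynomials in $(u,y)\in\mathbb R^k\times\mathbb R^m$, of degree at most two in $u$. Suppose that their degree in $y$ is at most two for $i\le r$ and at most one for $i>r$. If $f:=\max_if_i$ is positive on $\mathbb R^k\times[-1,1]^m$, then on this set

$$
f(u,y)\ge C^{-1}(1+|u|)^{-2D}.
$$

**Proof.** Append the polynomials $\pm y_j-1$ to the list. This leaves $f$ unchanged on $\mathbb R^k\times[-1,1]^m$ and makes it positive everywhere. Write $z=(u,y)$. For each index set $I$, let $f_I:=(f_i)_{i\in I}$ and

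$$
\Phi_I(z,\mu):=\Big(f_I(z),\ -\nabla_z|u|^2-\sum_{i\in I}\mu_i\nabla f_i(z)\Big),\qquad\mu\in\mathbb R^I.
$$

By Lemma 2.1(a), there is a nonzero polynomial $\Pi$ such that $\Pi(\tau,e)\ne0$ implies, for every $I$:

1. $\tau_I$ is a regular value of $f_I$;
2. $(\tau_I,e)$ is a regular value of $\Phi_I$;
3. no preimage of $(\tau_I,e)$ under $\Phi_I$ has a zero component $\mu_i$.

Fix $(\tau,e)$ with $\Pi(\tau,e)\ne0$ and all $\tau_i\in[1,2]$. Then $\Pi(\varepsilon\tau,e)\ne0$ for all small $\varepsilon>0$. Define

$$
T(\varepsilon):=\min\{|u|^2+e^Tz:\ f_i(z)\le\varepsilon\tau_i\ \text{for all }i\}.
$$

If this problem is infeasible for some $\varepsilon>0$, then $f>\varepsilon$ and we are done. Otherwise the minimum is attained, since $y$ is bounded on the feasible set. Moreover $T(\varepsilon)\to\infty$ as $\varepsilon\to0$, because a limit point of minimizers would satisfy $f\le0$.

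Choose a semialgebraic minimizer $z(\varepsilon)$. Its active set $I$ is constant for small $\varepsilon$. By property 1 the active gradients are independent, so $|I|\le m+k$ and unique multipliers $\mu(\varepsilon)$ exist. By property 2, the pair $(z(\varepsilon),\mu(\varepsilon))$ is a nonsingular solution of the square system $\Phi_I=(\varepsilon\tau_I,e)$. This system has $n'\le2(m+k)$ unknowns.

If $I$ contains an index $i_0\le r$, then $\mu_{i_0}\ne0$ by property 3. In that case divide the gradient equations by $\mu_{i_0}$, and take $1/\mu_{i_0}$ and the ratios $\mu_i/\mu_{i_0}$, $i\ne i_0$, as the multiplier unknowns. The system remains polynomial and square, and the solution remains nonsingular.

Put $u$ and the remaining multipliers with index at most $r$ into a first group. It has size $w\le k+r-1$. Put all other unknowns into a second group. Every equation has degree at most three in the first group. Every equation has degree at most one in the second group, except for the constraints with $i\le r$ and the $k$ derivatives in $u$, which have degree at most two. By Lemma 2.2, the number of nonsingular solutions over the algebraic closure of $\mathbb R(\varepsilon)$ is at most

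$$
\binom{n'}{w}3^w2^{k+r}\le\big(6(m+k)\big)^{k+r-1}2^{k+r}=D.
$$

All conjugates of our solution over $\mathbb R(\varepsilon)$ are nonsingular solutions. Hence the germ $T$ satisfies a nontrivial equation $\sum_{j=0}^Dp_j(\varepsilon)T^j=0$ with real polynomials $p_j$. By Lemma 2.1(c), $T$ is asymptotic to a positive multiple of $\varepsilon^{-a}$ with $a>0$. Two terms of the equation must have the same order in $\varepsilon$. Thus $a(j-j')$ is an integer for some $0\le j'<j\le D$, and so $a\ge1/D$.

Finally, let $(u,y)\in\mathbb R^k\times[-1,1]^m$ be such that $\varepsilon:=f(u,y)$ is small. This point is feasible in the definition of $T(\varepsilon)$. Therefore $C(1+|u|)^2\ge T(\varepsilon)\ge C^{-1}\varepsilon^{-1/D}$, which is the assertion. ∎

We apply the lemma to the margin

$$
\delta(\xi):=\min_{\|y\|_\infty=1}\max\Big\{c^Ty,\ \max_i\big(|B^iy|-a_i^Ty\big)\Big\}.
$$

It is positive on $\Xi$, since otherwise the solution set of (1.2) would contain a ray.

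**Theorem 3.1.** Every problem in $\mathcal M(m,k,r)$ satisfies $\delta(\xi)\ge C^{-1}\langle\xi\rangle^{-2D-1}$ on $\Xi$. If the recourse is fixed, then $\delta(\xi)\ge C^{-1}\langle\xi\rangle^{-2^r}$.

**Proof.** Let $u$ be affine coordinates on the affine hull of $\Xi$. Since $D$ increases with $m$ and $k$, we may assume that there are exactly $k$ coordinates and $m$ variables. Fix an index $j$ and a sign $\varsigma$, and consider the following polynomials:

- the affine functions of $u$ whose nonpositivity defines $\Xi$, and $1-\varsigma y_j$;
- $c^Ty$ and all $-a_i^Ty$;
- $|B^iy|^2-(a_i^Ty)^2$ for the curved constraints.

Their maximum is positive on $\mathbb R^k\times[-1,1]^m$, because $\delta>0$ on $\Xi$. So Lemma 3.1 applies to each of the $2m$ choices of $(j,\varsigma)$.

Let $y$ attain $\delta(\xi)$, and choose $(j,\varsigma)$ with $\varsigma y_j=1$. The polynomials in the first item are nonpositive at this point, and the others are at most $C\langle\xi\rangle\delta(\xi)$. This proves the first estimate.

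Now suppose that the recourse is fixed, and let $R:=\{y:|B^iy|\le a_i^Ty\text{ for all }i\}$. Every cost vector occurring in $\Xi$ is positive on $R\setminus\{0\}$. In particular, $y\mapsto(B^iy,a_i^Ty)_i$ is injective. The cost vectors form the sum of a polytope and a cone, and the elements of that cone are nonnegative on $R$. Hence $c^Ty\ge C^{-1}\|y\|_\infty$ on $R$, uniformly over $\Xi$.

If $y$ attains $\delta=\delta(\xi)\le1$, Lemma 2.3 gives a point of $R$ within distance $C\delta^{2^{-r}}$ of $y$. Therefore

$$
\delta\ge c^Ty\ge C^{-1}-C\langle\xi\rangle\delta^{2^{-r}},
$$

and the second estimate follows. ∎

**Theorem 3.2.** Let a problem in $\mathcal M(m,k,r)$ be given, and put $p=2D+3$. There is $L$ such that (2.1) and (2.2) hold for all $P,Q\in\mathcal P_p(\Xi)$. If the recourse is fixed, one may take $p=2^r+2$.

**Proof.** By duality and Assumption 3.3, $|\theta(x,\xi)|\le C\langle\xi\rangle$, and $\theta(\cdot,\xi)$ is Lipschitz on $X$ with constant $C\langle\xi\rangle$. In particular, $S(P)$ and $S(Q)$ are nonempty and compact.

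A solution $y$ of (1.2) satisfies $c^Ty\le C\langle\xi\rangle$ and $|B^iy|-a_i^Ty\le C\langle\xi\rangle$. Thus $\delta(\xi)\|y\|_\infty\le C\langle\xi\rangle$, and Theorem 3.1 gives $\|y\|_\infty\le C\langle\xi\rangle^{p-1}$.

We now use the usual saddle point comparison, as in [4]. Let $y'$ solve (1.2) at $(x,\xi')$, and let $\lambda$ solve (3.1) at $(x,\xi)$. Dual feasibility gives $\theta(x,\xi)=\mathcal L(x,y',\lambda;\xi)$. Primal feasibility gives $\theta(x,\xi')\ge\mathcal L(x,y',\lambda;\xi')$. Consequently

$$
\theta(x,\xi)-\theta(x,\xi')\le\mathcal L(x,y',\lambda;\xi-\xi')\le L\langle\xi'\rangle^{p-1}\|\xi-\xi'\|.
$$

By symmetry, $f_0(x,\cdot)/L\in\mathcal F_p(\Xi)$ for all $x\in X$, which yields (2.1). For $x\in S(Q)$ it also yields

$$
\psi_P\big(\operatorname{dist}(x,S(P))\big)\le\mathbb E_P[f_0(x,\xi)]-v(P)\le2L\zeta_p(P,Q),
$$

and this implies (2.2). ∎

**Corollary 3.1.** Every problem in $\mathcal M(m,k,r)$ is Hölder stable with exponent $1/(D+2)$.

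**Proof.** Let $p=2D+3$ and $0<\zeta:=\zeta_3(P,Q)\le1$. Since $\|\cdot\|^3/3\in\mathcal F_3(\Xi)$, the third moment of $Q$ exceeds that of $P$ by at most $3$.

For $R\ge1$, put $\chi(\xi):=\min\{1,\max\{0,2-\|\xi\|/R\}\}$. The function $\chi f_0(x,\cdot)$ is Lipschitz on the convex set $\Xi$ with constant $CR^{p-1}$. Also $|(1-\chi)f_0(x,\cdot)|\le C\|\xi\|^3/R^2$. Hence

$$
|v(P)-v(Q)|\le C_P\big(R^{p-1}\zeta+R^{-2}\big).
$$

The choice $R=\zeta^{-1/(p+1)}$ gives the exponent $2/(p+1)=1/(D+2)$. ∎

## 4 Lower bounds for the order of stability

We first construct $r$ convex quadratic inequalities that, together with one linear equation, raise a small parameter to the power $2N^{r-1}$ using $O(N)$ variables. They come from a sum of squares identity with a single cubic term. The linear equation removes that term.

Fix $r\ge2$ and $N\ge3$. Let $\iota=(i,j)$ range over $1\le i\le r-1$ and $0\le j\le N$. For $z\in\mathbb R^{r-1}$ define

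$$
\rho_{1j}(z):=|z|^2+j+1,\qquad\rho_{ij}(z):=|z|^2+\tfrac{2j}{N}z_i+2\quad(i\ge2).
$$

Consider the nonnegative functions $\omega_0:=1$, $\omega_1:=|z|^2$ and $\omega_i:=|z|^2+2z_i+1$ for $2\le i\le r-1$. Then

$$
\rho_{1j}=(j+1)\omega_0+\omega_1,\qquad\rho_{ij}=\big(2-\tfrac jN\big)\omega_0+\big(1-\tfrac jN\big)\omega_1+\tfrac jN\omega_i\quad(i\ge2).
$$

We abbreviate this as

$$
\rho_\iota=\sum_{\nu=0}^{r-1}w_{\iota\nu}\omega_\nu,\qquad w_{\iota\nu}\ge0,\quad w_{\iota0}\ge1,\quad\sum_{\nu\ge1}w_{\iota\nu}=1.\tag{4.1}
$$

In particular $\rho_\iota\ge1$. Write $\rho_\iota(z)=|z|^2+2g_\iota^Tz+\kappa_\iota$. Since $\kappa_\iota>|g_\iota|^2$, the form

$$
R_\iota(\alpha,\beta):=|\beta|^2+2\alpha g_\iota^T\beta+\kappa_\iota\alpha^2
$$

is positive definite on $\mathbb R\times\mathbb R^{r-1}$.

Our variable is $h=(h_\iota)_\iota$, with $h_\iota=(\alpha_\iota,\beta_\iota)\in\mathbb R\times\mathbb R^{r-1}$. Put

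$$
\sigma(h):=\sum_\iota\alpha_\iota,\qquad H_\iota(z):=\frac{(1,z)}{\rho_\iota(z)},\qquad H:=(H_\iota)_\iota.
$$

The map $H$ is globally Lipschitz. There are linear forms $L_1,\dots,L_{r-1}$ in $h$ such that

$$
L_1(H(z))=\frac{|z|^{2N}}{\prod_j\rho_{1j}(z)},\qquad L_i(H(z))=\frac{z_i^N}{\prod_j\rho_{ij}(z)}\quad(i\ge2).\tag{4.2}
$$

For $i=1$, this is the partial fraction expansion in the variable $|z|^2$. For $i\ge2$, apply the identity

$$
\sum_{j=0}^N\binom Nj\frac{(-1)^j}{a+jb}=\frac{N!\,b^N}{\prod_{j=0}^N(a+jb)}
$$

with $a=|z|^2+2$ and $b=2z_i/N$.

For a small constant $\eta>0$ and parameters $\varepsilon\in[0,1]$ and $\gamma\in\mathbb R$, set

$$
z=Z(h,\varepsilon):=\big(\varepsilon,\eta L_1(h),\dots,\eta L_{r-2}(h)\big).
$$

With this $z$, define

$$
\begin{aligned}
G_\nu(h)&:=\sum_\iota w_{\iota\nu}\big(R_\iota(h_\iota)-\alpha_\iota\big),\qquad1\le\nu\le r-1,\\
G_0(h)&:=\sum_\iota w_{\iota0}\big(R_\iota(h_\iota)-\alpha_\iota\big)+|\gamma z|^2+\sum_\iota\big(1-\kappa_\iota\alpha_\iota-2\beta_\iota^T(z+g_\iota)\big).
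\end{aligned}
$$

**Lemma 4.1.** If $\eta$ is small enough, there is a Lipschitz map $\varepsilon\mapsto h(\varepsilon)$ on $[0,1]$ with the following properties.

(a) $\sigma(h(0))\ge1$, and $\varphi(\varepsilon):=L_{r-1}(h(\varepsilon))$ satisfies $0<\varphi(\varepsilon)\le C\varepsilon^{2N^{r-1}}$ for $\varepsilon>0$.

(b) If $\gamma^2=\sigma(h(\varepsilon))$, then $G_\nu(h(\varepsilon))=0$ for $\nu=0,\dots,r-1$.

(c) If $G_\nu(h)\le\tau$ for all $\nu$ and $|\sigma(h)-\gamma^2|\le\tau$, then $|h-h(\varepsilon)|\le C\sqrt\tau$. The constant is uniform in $\varepsilon$, $\gamma$ and $\tau\ge0$ for $h$ in a bounded set.

(d) $G_\nu(h)=|U_\nu(1,h)|^2-V_\nu(1,h)$ for linear maps $U_\nu(y_0,h)$ and linear forms $V_\nu(y_0,h)$. The parameters enter only through a block $\gamma Z(h,\varepsilon y_0)$ of $U_0$ and a term $2\varepsilon\sum_\iota(\beta_\iota)_1$ of $V_0$. Moreover, $\sum_{\nu\ge1}|U_\nu|^2=\sum_\iota R_\iota(h_\iota)$.

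**Proof.** Choose $\eta\le1$ so small that $h\mapsto H(Z(h,\varepsilon))$ is a contraction with factor $1/2$, and that the quadratic form

$$
\sum_\iota w_{\iota0}R_\iota(h_\iota)-2\sum_\iota\beta_\iota^TZ(h,0)
$$

is positive definite. Writing this form and the forms $\sum_\iota w_{\iota\nu}R_\iota$, $\nu\ge1$, as sums of squares proves (d).

Let $h(\varepsilon)$ be the fixed point of the contraction. It is Lipschitz in $\varepsilon$, and for every $h$,

$$
|h-h(\varepsilon)|\le2\,|h-H(Z(h,\varepsilon))|.\tag{4.3}
$$

By (4.2), $Z(H(0),0)=0$. Hence $h(0)=H(0)$ and $\sigma(h(0))\ge1/\rho_{10}(0)=1$. It also follows that $z=Z(h(\varepsilon),\varepsilon)$ satisfies $\varepsilon\le|z|\le C\varepsilon$. For $\varepsilon>0$, formula (4.2) gives

$$
0<L_1(h(\varepsilon))\le C\varepsilon^{2N},\qquad0<L_i(h(\varepsilon))\le L_{i-1}(h(\varepsilon))^N\quad(i\ge2).
$$

This proves (a).

Since $R_\iota(1,z)=\rho_\iota(z)$, expanding the square gives

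$$
\rho_\iota R_\iota\big(h_\iota-H_\iota(z)\big)=\rho_\iota\big(R_\iota(h_\iota)-\alpha_\iota\big)+\alpha_\iota|z|^2+1-\kappa_\iota\alpha_\iota-2\beta_\iota^T(z+g_\iota).
$$

Sum over $\iota$ with $z=Z(h,\varepsilon)$ and use (4.1). The result is

$$
\sum_\iota\rho_\iota(z)R_\iota\big(h_\iota-H_\iota(z)\big)=\sum_{\nu=0}^{r-1}\omega_\nu(z)G_\nu(h)+\big(\sigma(h)-\gamma^2\big)|z|^2.\tag{4.4}
$$

At $h=h(\varepsilon)$, the left-hand side vanishes and $R_\iota(h_\iota)=1/\rho_\iota=\alpha_\iota$. Thus $G_\nu=0$ for $\nu\ge1$, and (4.4) gives $G_0=0$ when $\gamma^2=\sigma(h)$. This proves (b).

Under the hypotheses of (c), $z$ is bounded and the $\omega_\nu$ are nonnegative. So (4.4) gives $|h-H(z)|^2\le C\tau$, and (4.3) proves (c). ∎

We next build a recourse function that changes by a constant over a very short distance.

**Theorem 4.1.** Let $k\ge3$, $r\ge1$ and $N\ge3$, and put

$$
m:=(N+1)(r^2+k+5),\qquad E:=N^{k+r-1}.
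$$

There is a problem in $\mathcal M(m-1,k,r)$, with $d=0$ and all $q_i=0$, whose recourse function $\theta=\theta(\xi)$ takes values in $[-N-2,0]$ and has the following property. For all large $t$ there are $\xi_t,\xi_t'\in\Xi$ with

$$
\|\xi_t\|\le Ct,\qquad\|\xi_t-\xi'_t\|\le Ct^{-E},\qquad\theta(\xi_t')-\theta(\xi_t)\ge1.\tag{4.5}
$$

Only the vectors $a_i$ of linear constraints are random. For $r=1$, all constraints are linear.

**Proof.** We treat $r\ge2$ first. The random factors are

$$
(t,s_2,\dots,s_k)\in[1,\infty)\times[0,1]^{k-1},
$$

and we write $s_1:=1/t$. In Lemma 4.1 take

$$
\varepsilon:=s_2^N,\qquad\gamma:=\gamma_0+s_2-s_1^N,\qquad\text{where }\gamma_0:=\sqrt{\sigma(h(0))}\ge1.
$$

*Step 1: a homogeneous system.* In the variables $(y_0,h)$, consider

$$
|(2U_\nu,\ y_0-V_\nu)|\le y_0+V_\nu\qquad(0\le\nu\le r-1),\tag{4.6}
$$

$$
\sigma(h)=\gamma^2y_0,\qquad L_{r-1}(h)=s_3y_0,\qquad s_j^Ny_0=s_{j+1}y_0\quad(3\le j<k),\tag{4.7}
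$$

$$
s_k^Ny_0=0.\tag{4.8}
$$

Condition (4.6) says that $y_0,V_\nu\ge0$ and $|U_\nu|^2\le y_0V_\nu$. We claim that, for all values of the factors, the only solution is zero.

If $y_0=0$, then $h=0$ by Lemma 4.1(d). Otherwise we may take $y_0=1$, and Lemma 4.1(c) with $\tau=0$ gives $h=h(\varepsilon)$. Equations (4.8) and (4.7) then give $s_k=\dots=s_3=0$ and $\varphi(\varepsilon)=0$. By Lemma 4.1(a), $s_2=0$. The first equation of (4.7) becomes $\gamma_0^2=(\gamma_0-s_1^N)^2$. This is impossible because $0<s_1^N\le1\le\gamma_0$.

*Step 2: making the data affine.* The factors occur in (4.6)–(4.8) only through products $s_{i_1}\cdots s_{i_e}u_0$, where $u_0$ is a linear form in $(y_0,h)$ with constant coefficients. For each product, introduce variables $u_1,\dots,u_e$ and the linear constraints

$$
|u_j-s_{i_j}u_{j-1}|\le1\ \text{ if }i_j\ge2,\qquad|tu_j-u_{j-1}|\le1\ \text{ if }i_j=1.\tag{4.9}
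$$

Since $0\le s_i\le1$, these imply that $u_e$ differs from the product by at most $e$. Replace the product by $u_e$. Let $u^*$ be the variable that replaces $s_k^Ny_0$ in (4.8).

The second stage problem is to minimize $-u^*$ subject to:

- the constraints (4.9);
- the constraints (4.6), with $1$ added to each right-hand side;
- the two sides of each equation in (4.7) differ by at most $1$;
- $|u^*|\le N+2$.

After padding the matrices $B^i$ with zero rows, this has the form (1.2), with $r$ curved constraints, $q_i=0$ and $b_i\le-1$. The factors appear only as coefficients in (4.9), and each of them does appear. So $\xi$ is an injective affine function of $(t,s_2,\dots,s_k)$, and $\Xi$ is a polyhedron of dimension $k$. Take $d=0$ and any $X$ satisfying Assumption 3.1.

The variables are counted as follows.

| Source | Number of variables |
|---|---|
| $y_0$ and $h$ | $1+r(r-1)(N+1)$ |
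| $\gamma\varepsilon y_0$ | $4N+1$ |
| $\gamma L_i(h)$, $1\le i\le r-2$ | $(r-2)(N+1)$ |
| $\varepsilon\sum_\iota(\beta_\iota)_1$ | $N$ |
| $\gamma^2y_0$ | $4N+4$ |
| $s_jy_0$ and $s_j^Ny_0$, $3\le j\le k$ | $(k-2)(N+1)$ |

The total is $m-3$.

*Step 3: the assumptions.* The origin is strictly feasible, and $-N-2\le\theta\le0$. A recession direction of the feasible set satisfies all constraints with zero tolerance. Its auxiliary variables therefore equal the exact products, and it vanishes by Step 1. Hence the feasible set is compact.

Every dual solution satisfies

$$
\sum_i\lambda^i_{J+1}\le-\sum_ib_i\lambda^i_{J+1}=-\theta\le N+2.
$$

Since $\lambda^i\in\mathcal Q_{J+1}$, this bounds $\lambda$ uniformly. Thus Assumptions 3.2 and 3.3 hold.

*Step 4: the point $\xi_t$.* For large $t$, consider the continuous function

$$
s_2\mapsto(\gamma_0+s_2-t^{-N})^2-\sigma\big(h(s_2^N)\big).
$$

It is negative at $0$. At $2t^{-N}$ it is at least $2t^{-N}-Ct^{-N^2}>0$. Choose a zero $s_2\in(0,2t^{-N})$, and put $s_3:=\varphi(s_2^N)$ and $s_{j+1}:=s_j^N$ for $3\le j<k$. For large $t$, these factors define a point $\xi_t\in\Xi$ with $\|\xi_t\|\le Ct$. By Lemma 4.1(a),

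$$
0<s_k\le Ct^{-2N^{k+r-2}}.\tag{4.10}
$$

Take $y_0=(N+2)/s_k^N$ and $h=y_0h(\varepsilon)$, and let the auxiliary variables be the exact products. By Lemma 4.1(b) this point is feasible, and $u^*=N+2$. Therefore $\theta(\xi_t)=-N-2$.

*Step 5: the point $\xi_t'$.* Obtain $\xi_t'$ from $\xi_t$ by replacing $s_k$ with $s_k+\Delta$, where $\Delta:=Ms_k^{N/2}$ and $M$ is a constant chosen below. Since $N\ge3$, we have $\Delta\le s_k\le1/2$ for large $t$. Since $k\ge3$, the parameters $\varepsilon$ and $\gamma$ do not change. By (4.10), $\|\xi_t-\xi_t'\|\le CMt^{-E}$.

We show that every feasible point at $\xi_t'$ satisfies

$$
y_0\le C\Delta^{-2},\tag{4.11}
$$

with $C$ independent of $M$ and $t$. We may assume that $y_0\ge1$. By Step 2, $(y_0,h)$ satisfies (4.6) and (4.7), with the exact products, up to a constant tolerance $2K$. In particular,

$$
|U_\nu|^2\le(y_0+K)(V_\nu+K).
$$

Divide by $y_0^2$. Summing over $\nu\ge1$ and using Lemma 4.1(d) shows that $h/y_0$ is bounded. The individual inequalities then give $G_\nu(h/y_0)\le C/y_0$ for all $\nu$. We also have $|\sigma(h/y_0)-\gamma^2|\le C/y_0$. Lemma 4.1(c) yields

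$$
|h/y_0-h(\varepsilon)|\le Cy_0^{-1/2}.
$$

If $k=3$, the second equation of (4.7) now gives $\Delta\le Cy_0^{-1/2}$. If $k>3$, its last equation gives $\Delta\le C/y_0$. In both cases (4.11) follows.

Consequently,

$$
u^*\le(s_k+\Delta)^Ny_0+N\le2^NCM^{-2}+N\le N+1
$$

for a sufficiently large $M$. Thus $\theta(\xi_t')\ge-N-1$, and (4.5) holds.

*The case $r=1$.* Omit $h$ and (4.6), and replace (4.7) by $s_j^Ny_0=s_{j+1}y_0$ for $1\le j<k$. Together with (4.8), these equations force $y_0=0$, because $s_1>0$. Steps 2 and 3 give a linear program with at most $1+k(N+1)$ variables.

Define $\xi_t$ by $s_{j+1}=s_j^N$ for all $j<k$. As before, $\theta(\xi_t)=-N-2$. Now take $\Delta:=Ms_k^N=Mt^{-N^k}$. At $\xi'_t$ the equation with $j=k-1$ gives $|y_0|\le C/\Delta$. Hence $u^*\le2^NC/M+N\le N+1$ for large $M$. ∎

**Theorem 4.2.** Let $k,r,N,m,E$ be as in Theorem 4.1.

(a) There are a problem in $\mathcal M(m,k,r)$ and a measure $P$ with all moments finite such that, for every $1\le p<E+1$ and every $L$, estimate (2.1) fails in every $\zeta_p$-neighborhood of $P$.

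(b) The same problem is not Hölder stable with any exponent $a>3/(E+1)$.

(c) For every $1\le p<(E+1)/2$, there are a problem in $\mathcal M(m,k,r)$ and a measure $P\in\mathcal P_p(\Xi)$ such that, for every $L$, inclusion (2.2) fails in every $\zeta_p$-neighborhood of $P$.

For $r=1$, these problems have linear recourse.

**Proof.** Take the problem of Theorem 4.1 and $t_j:=2^j$ for $j\ge j_0$, with $j_0$ large. Let $[\xi]$ denote the unit mass at $\xi$. For positive weights $\pi_j$ with sum one, put

$$
P:=\sum_j\pi_j[\xi_{t_j}],\qquad Q_j:=P+\pi_j\big([\xi'_{t_j}]-[\xi_{t_j}]\big).
$$

By (4.5),

$$
v(Q_j)-v(P)\ge\pi_j,\qquad\zeta_p(P,Q_j)\le C\pi_jt_j^{\,p-1-E}.\tag{4.12}
$$

(a) Let $\pi_j$ be proportional to $e^{-t_j}$. Then $P$ has all moments. For $p<E+1$, we have $\zeta_p(P,Q_j)=o(\pi_j)$, which contradicts (2.1).

(b) Let $\pi_j$ be proportional to $j^{-2}t_j^{-3}$. Then $P\in\mathcal P_3(\Xi)$ and $\zeta_3(P,Q_j)\le Ct_j^{-E-1}$. Hence $\zeta_3(P,Q_j)^a=o(\pi_j)$ whenever $a(E+1)>3$.

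(c) Take $X=[1,2]$ and multiply every tolerance in Step 2 by $x$, including the bound $N+2$. Add one variable $y'$ with cost one and constraints $y'\ge\pm(x-1-s_2)$. The assumptions still hold, and

$$
f_0(x,\xi)=dx+x\,\theta(\xi)+|x-1-s_2|,
$$

where $\theta$ is the function of Theorem 4.1.

Let $\pi_j$ be proportional to $j^{-2}t_j^{-p}$, and take $j_0$ so large that $s_2\le1/4$ at all atoms. Let $P_0$ be the measure under which $t=1$, $s_2$ is uniform on $[0,1]$, and the other factors vanish. Replace $P$ and $Q_j$ by their averages with $P_0$. The second estimate in (4.12) remains valid.

The expected cost under $P$ is $\frac12(x-\frac32)^2$ plus a convex function that is affine on $[\frac54,2]$. Choose $d$ so that this affine part is constant. Then $S(P)=\{\frac32\}$ and $\psi_P(\tau)\ge\tau^2/2$. Consequently $\Psi_P(\eta)\le\eta+2\sqrt\eta$.

Passing to $Q_j$ adds a linear function of $x$ with slope between $\pi_j/2$ and $(N+2)\pi_j/2$. For large $j$, the minimizer therefore moves by at least $\pi_j/2$. Inclusion (2.2) would give $\pi_j^2\le C\pi_jt_j^{\,p-1-E}$. This is false for large $j$ when $2p<E+1$. ∎

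Let $a^*(m,k,r)$ be the supremum of the exponents with which all problems in $\mathcal M(m,k,r)$ are Hölder stable.

**Corollary 4.1.** The bounds (1.3) hold. For fixed $k\ge3$ and $r\ge1$, as $m\to\infty$,

$$
p^*(m,k,r)=\Theta\big(m^{k+r-1}\big),\qquad a^*(m,k,r)=\Theta\big(m^{-(k+r-1)}\big).
$$

The order needed for (2.2) is also $\Theta(m^{k+r-1})$. For linear recourse, the same statements hold with $k$ in place of $k+r-1$.

**Proof.** Combine Theorem 3.2 and Corollary 3.1 with Theorem 4.2 for $N=\lfloor m/(r^2+k+5)\rfloor-1$. Linear problems belong to $\mathcal M(m,k,1)$, and the examples for $r=1$ are linear. ∎

**Remark 4.1.** The problem in Theorem 4.2(a) satisfies all hypotheses of [5, Theorem 3.3], and $E\ge27$. So that theorem is false as stated. The examples need an unbounded support, since all Fortet–Mourier metrics are equivalent on a bounded set.

**Remark 4.2.** In Theorem 3.2, the polyhedron cannot be replaced by an arbitrary closed convex set. Consider

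$$
\min\{-sy:\ |sy|\le1,\ |\varepsilon y|\le1,\ 0\cdot y+t\ge0\}
$$

on the set where $t\ge1$, $0\le s\le1$ and $e^{-t}\le\varepsilon\le1$. The assumptions hold as in Step 3, and $\theta=-\min\{1,s/\varepsilon\}$. For $\varepsilon=e^{-t}$, this function changes by one between $s=0$ and $s=e^{-t}$. The proof of Theorem 4.2(a) then excludes every finite order.

## 5 Conclusions

Under Assumptions 3.1–3.3 on a polyhedral support of fixed dimension $k\ge3$, two stage programs with $r\ge1$ curved constraints need a Fortet–Mourier order of $\Theta(m^{k+r-1})$ in the worst case. Linear constraints do not affect this bound, however many there are. The dependence on $m$ is caused by random recourse, since the order $2^r+2$ suffices for fixed recourse.

Two questions remain. The upper bound holds for every $k$, but our lower bound uses three random factors, so we have not determined the order for $k\le2$. The constants in (1.3) also differ by a factor depending on $k$ and $r$, which leaves the precise behavior open when these numbers grow with $m$.
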